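# Oblivious Gradient Descent for Matrix Factorization: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-oblivious matrix factorization trains a recommender system without letting its memory accesses reveal who rated what. Ohrimenko *et al.* (USENIX Security 2016) showed that $T$ steps of gradient descent on $M$ ratings, with at most $\tilde n$ users and $\tilde n$ items and profiles of fixed dimension, can be run obliviously in time $O((M+\tilde n)\log^2(M+\tilde n)+T(M+\tilde n)\log^2\tilde n)$. In their model the sizes and $T$ are public, memory is encrypted and authenticated, and only registers are private.

We give a short, self-contained proof of this result in the same model, using a simpler algorithm that computes the same iterates in time $O((T+1)(M+\tilde n)\log^2\tilde n)$. Each iteration consists of local arithmetic and one call to a single primitive. The primitive is built by running a sorting network forwards and backwards, with a special rule for ties.

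## 1 Introduction

A recommender system learns from ratings that its users may wish to keep secret. Encrypting them is not enough: when a training algorithm fetches the profile of a user together with that of a movie, an observer of the memory bus learns that the user rated the movie. A *data-oblivious* algorithm closes this channel by making its accesses independent of the data.

Ohrimenko *et al.* [13] give oblivious algorithms for five learning tasks. Their main technical result, Theorem 3, is the bound for matrix factorization quoted in the abstract. Their algorithm arranges the ratings so that updated profiles can be read off at a constant rate. To do so, it counts each user's ratings, interleaves users who have many with users who have few, and suspends and resumes users whose ratings have been split. It has four phases, and the correctness of the interleaving is deferred to a full version of the paper.

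We prove the bound with a different algorithm, which accepts the ratings in any order. Its only non-local operation is *pooling*: in an array of keyed vectors, replace each vector by the sum of all vectors with the same key. The proof rests on two observations.

1. **A gradient step is one pooling.** Each rating keeps a copy of the two profiles it involves, and overwrites these copies with its contributions to the gradient. Pooling then computes every new profile and refreshes every copy, for users and items at once.
2. **Every sorting network can pool.** When equal keys meet at a comparator, add their vectors. Then run the network backwards, copying wherever an addition took place.

The analysis uses no bookkeeping of rating counts, no tie-breaking tags, and no scan that carries state from one record to the next. It is thus also simpler than the earlier sort-and-scan method [11, 12], with which we compare it in Section 5. Like those works and [13], we use Batcher's sorting network. We prove its correctness in Appendix B.

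## 2 Preliminaries

**Adversary Model** We use the model of [13]. The processor has a constant number of private registers. Arithmetic, comparisons and conditional moves on registers take unit time and do not reveal their operands. We treat arithmetic as exact. The adversary sees a *trace* listing the type, address and encrypted contents of every access to code or data. Writes are freshly encrypted with a semantically secure scheme, and reading tampered memory aborts the run. Timing and power channels are outside the model. We write $\log x$ for $\max(1,\log_2x)$.

**Security Guarantees** An algorithm is *data-oblivious* if a simulator that knows only the public parameters can produce a trace indistinguishable from the real one. We call the sequence of access types and addresses the *pattern* of a run.

It suffices to show that the pattern is a function of the public parameters. The simulator then runs the algorithm on a dummy input of the right size. The two patterns are identical, the ciphertexts are indistinguishable by semantic security, and tampering aborts both runs at the same access.

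## 3 Data-Oblivious Primitives

**Sorting networks** A *comparator* $(p,q)$, with $p<q$, places the smaller of the numbers at positions $p$ and $q$ at $p$, and the larger at $q$. A *sorting network* is a fixed sequence of comparators that sorts every list of $N$ real numbers. Batcher's network [2] has $O(N\log^2N)$ comparators and can be listed in that much time from $N$ alone (Appendix B).

A non-decreasing function commutes with $\min$ and $\max$. This gives the following standard fact [9].

> (∗) Applying a non-decreasing function to all inputs of a sequence of comparators applies the same function to all intermediate values and outputs.

**Oblivious pooling** A *slot* $(a,x)$ holds an integer key $a$ and a vector $x\in\mathbb R^d$. To *pool* an array of slots $(a_1,x_1),\dots,(a_N,x_N)$ is to perform, simultaneously for all $s$,

$$x_s\ \leftarrow\sum_{s':\,a_{s'}=a_s}x_{s'},$$

leaving every key at its original position.

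The primitive `opool()` makes two passes over a sorting network. The forward pass visits the comparators in order. At each comparator $(p,q)$, it compares the keys currently at $p$ and $q$, records the outcome, and acts as shown below. The backward pass visits the comparators in reverse order and acts on the recorded outcomes.

| Outcome | Forward pass | Backward pass |
|---|---|---|
| $a_p<a_q$ | do nothing | do nothing |
| $a_p>a_q$ | swap the two slots | swap the two slots |
| $a_p=a_q$ | $(x_p,x_q)\leftarrow(x_p+x_q,\,0)$ | $x_q\leftarrow x_p$ |

Appendix A shows a sample run.

**Lemma 1.** *The primitive* `opool()` *pools $N$ slots in time $O(dN\log^2N)$, with a pattern that depends only on $N$ and $d$.*

*Proof.* At every comparator we access its own outcome cell, and we read and rewrite both slots, one word at a time. We select among the three cases by conditional moves. This gives the claimed time and pattern. The backward pass undoes all swaps, so it restores the keys.

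To follow the vectors, associate a map $f_c$ on positions with the $c$th comparator $(p,q)$. According to the outcome $<$, $>$ or $=$, this map is the identity, exchanges $p$ and $q$, or sends $q$ to $p$ and fixes all other positions. The forward step moves the vector at each position $s$ to $f_c(s)$, adding vectors that land together. The backward step gives each position $s$ the vector found at $f_c(s)$. Let $f=\cdots\circ f_2\circ f_1$, and let $a_s,x_s$ now denote the initial contents of slot $s$. The final vector at $s$ is then

$$\sum_{s':\,f(s')=f(s)}x_{s'}.$$

It remains to show that $f(s')=f(s)$ exactly when $a_{s'}=a_s$. This follows from the formula

$$f(s)=1+\bigl|\{s':a_{s'}<a_s\}\bigr|. \tag{1}$$

To prove (1), lower the single key $a_s$ by $\tfrac12$ and feed the keys to the ordinary sorting network. By (∗), rounding up recovers the keys of the original run at every stage. When the lowered key meets a key $b$ at a comparator $(p,q)$, it leaves at $p$ if $a_s\le b$, and at $q$ otherwise. This is exactly how $f_c$ moves it. The lowered key therefore ends at position $f(s)$. Since the network sorts, that position is also its rank, which is the right-hand side of (1). ∎

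**Pooling in blocks** When there are few distinct keys, a smaller network suffices.

**Lemma 2.** *Suppose that all keys of an array of $N$ slots lie in $1..K$, and that its first $K$ slots, called* home slots, *have keys $1,\dots,K$. The array can be pooled in time $O(dN\log^2K)$, with a pattern that depends only on $N$, $K$ and $d$.*

*Proof.* Cut the remaining slots into $\lceil N/K\rceil-1$ consecutive blocks of at most $K$ slots. For each block in turn, call `opool()` on the home slots together with the block, and then set the block's vectors to zero. This adds each of the block's vectors to the home slot with the same key. At the end, the home slots hold the totals and all other vectors are zero.

Now repeat these calls without the zeroing. Each call leaves the home slots unchanged and copies the totals into one block. Altogether we make fewer than $2N/K$ calls, each on at most $2K$ slots at positions determined by $N$ and $K$. ∎

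## 4 Matrix Factorization

**Gradient descent** There are $n$ users and $m$ items, and $\tilde n=\max(n,m)$. The input is a list of $M$ ratings $(i,j,r)$ with $i\in1..n$, $j\in1..m$ and $r\in\mathbb R$. A user or item may have no ratings, and a pair $(i,j)$ may occur more than once.

User $i$ has a *profile* $u_i\in\mathbb R^d$, and item $j$ has a profile $v_j\in\mathbb R^d$. The initial profiles are arbitrary; for instance, they may be drawn pseudorandomly as in [13]. Given a step size $\gamma$ and regularization weights $\lambda,\mu$, the task is to perform $T$ times the simultaneous update

$$u_i\leftarrow(1-\gamma\lambda)\,u_i+\sum_{\text{ratings }(i,j,r)\text{ by }i}\gamma\,\bigl(r-\langle u_i,v_j\rangle\bigr)\,v_j, \tag{2}$$

$$v_j\leftarrow(1-\gamma\mu)\,v_j+\sum_{\text{ratings }(i,j,r)\text{ of }j}\gamma\,\bigl(r-\langle u_i,v_j\rangle\bigr)\,u_i. \tag{3}$$

These are Equations (5) and (6) of [13].

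**The data-oblivious algorithm** Give user $i$ the key $i$, and item $j$ the key $n+j$. We keep one array of $N=n+m+2M$ slots. It begins with $K=n+m$ home slots, one for each key. For each rating $(i,j,r)$, in input order, it then has a pair of *rating slots* with keys $i$ and $n+j$. We pool this array using Lemma 2.

> **Algorithm 1** Oblivious matrix factorization.
>
> 1. Write the keys. Put the initial profiles in the home slots and zero vectors in the rating slots. Pool.
> 2. Repeat $T$ times:
>    - (a) Multiply the vectors in the users' home slots by $1-\gamma\lambda$, and those in the items' home slots by $1-\gamma\mu$.
>    - (b) For each rating, with value $r$ and vectors $(x,y)$ in its two slots, compute $e=r-\langle x,y\rangle$ and set $(x,y)\leftarrow(\gamma e\,y,\ \gamma e\,x)$.
>    - (c) Pool.
> 3. Output the vectors in the home slots.

**Theorem 1.** *In the model of Section 2, Algorithm 1 computes $T$ steps of the gradient descent (2)–(3) in time*

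$$O\bigl(d\,(T+1)(M+\tilde n)\log^2\tilde n\bigr).$$

*It is data-oblivious: a simulator given only $T$, $M$, $n$, $m$ and $d$ produces exactly the same pattern, and hence an indistinguishable trace.*

*Proof.* We show by induction that, after $t$ iterations, *every slot holds the profile of its key after $t$ steps of gradient descent*. This is true after Step 1, which adds only zeros to each initial profile. Suppose it is true at the start of an iteration. After (a) and (b), the slots with key $i$ hold exactly the summands of (2): the first term is in the home slot, and the term for each rating is in one of that rating's slots. Likewise, the slots with key $n+j$ hold the summands of (3). Step (c) replaces each summand by the whole sum, which completes the induction.

The algorithm pools $T+1$ times. Each pooling costs $O(dN\log^2K)$, where $N\le2(M+\tilde n)$ and $K\le2\tilde n$. Every other step is a fixed traversal of the array and the input, which costs $O(dN)$ and does not branch on data. Together with Lemma 2, this gives the time bound and shows that the pattern depends only on $T,M,n,m,d$. The simulator runs Algorithm 1 on $M$ copies of the rating $(1,1,0)$, with the initial profiles and $\gamma,\lambda,\mu$ all set to zero. ∎

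The bound in Theorem 3 of [13] treats $d$ as a constant. Since $\log\tilde n\le\log(M+\tilde n)$, Theorem 1 implies that bound for all $T$, $M$, $n$ and $m$, with the same public parameters.

## 5 Related Work

**Oblivious matrix factorization** Nikolaenko *et al.* [12] keep users, items and ratings in one table. Each iteration sorts the table by user and by item, breaking ties so that a profile sits at one end of its group of ratings. On each side, one scan copies profiles to ratings and another accumulates gradients. GraphSC [11] extends this sort-and-scan method to parallel graph computations. It remains a baseline in recent work [15], and similar sorts and scans are used for sparse matrix products [4]. Faster variants rely on non-colluding servers [1, 10] or on a large private memory [15], neither of which our model provides.

Sort-and-scan costs $O((M+\tilde n)\log^2(M+\tilde n))$ per iteration for fixed $d$. If no pair is rated twice, then $M\le\tilde n^2$ and $\log(M+\tilde n)=O(\log\tilde n)$. In that case the method of [12] already meets the asymptotic bound of [13], and it is the simplest earlier proof we know. Under the same assumption our Lemma 2 can be dropped, and Step (c) becomes a single call to `opool()`. The two sort orders, the tie-breaking and the four scans, each with its own invariant, are then replaced by the three-row table of Section 3 and formula (1). Lemma 2 removes the assumption. It also retains the feature that distinguishes [13] from [12], namely that an iteration sorts only $O(\tilde n)$ records at a time.

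Our comparison concerns proofs and asymptotic time. We have not implemented Algorithm 1 and make no claim about constant factors. Besides its array, it uses $O(\tilde n\log^2\tilde n)$ words for the network and its recorded outcomes, which the earlier algorithms do not need to store.

**Data-oblivious and parallel techniques** Our ingredients have well-known precedents.

- Merging requests that meet at a switch, and duplicating the reply on the way back, is the idea behind the combining networks of Gottlieb *et al.* [6] and Ranade [14].
- Sorting-based oblivious summation by key appears in Jónsson *et al.* [7] and, together with multicast, in Boyle *et al.* [3].
- Fact (∗) underlies the zero-one principle for sorting networks [9].
- Processing a long list in blocks against a small table, as in Lemma 2, is taken from the copying phase of [13]. Kato *et al.* [8] similarly aggregate sparse gradients in groups.
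- Keeping local copies of shared variables, and replacing each copy by the sum of all copies, is known in spectral element methods as direct stiffness summation [5].

Our contributions are the reduction of the whole oblivious iteration to one pooling, and the short argument that combining at ties pools correctly in any sorting network. We do not know of an earlier statement of the latter, although it is elementary and may be folklore.

## 6 Conclusions

We gave a short proof of the oblivious matrix factorization bound of Ohrimenko *et al.*, in their model and with their public parameters. The interleaving of users, the extraction of profiles and the global sorts during setup are all unnecessary for this bound. It is enough to keep two profile copies with each rating and to pool them once per iteration.

## A Illustration of Oblivious Pooling

We pool four slots, written key:value, with keys $a<b$ and $d=1$. The input is (b:1, b:2, b:4, a:8). The third column is read downwards, and then the fourth column is read upwards.

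| Comparator | Outcome | After the forward step ↓ | After the backward step ↑ |
|---|---|---|---|
| (1,2) | = | b:3, b:0, b:4, a:8 | **b:7, b:7, b:7, a:8** |
| (3,4) | > | b:3, b:0, a:8, b:4 | b:7, b:7, b:7, a:8 |
| (1,3) | > | a:8, b:0, b:3, b:4 | b:7, b:7, a:8, b:7 |
| (2,4) | = | a:8, b:4, b:3, b:0 | a:8, b:7, b:7, b:7 |
| (2,3) | = | a:8, b:7, b:0, b:0 | a:8, b:7, b:7, b:0 |

## B Batcher's Sorting Network

We recall the standard construction and its proof [2, 9]. First let $N$ be a power of two. To *sort* $N\ge2$ positions, sort each half and then merge. To *merge* two positions, compare them. To merge $N\ge4$ positions, recursively merge the odd-numbered positions and the even-numbered positions, and then apply the comparators $(2,3),(4,5),\dots,(N-2,N-1)$. Merging uses $O(N\log N)$ comparators, so sorting uses $O(N\log^2N)$. The recursion lists them within the same bound.

If some output had $y_p>y_{p+1}$, then (∗), applied to the indicator function of $[y_p,\infty)$, would give an input of zeros and ones that is left unsorted. It therefore suffices to check that merging sorts two sorted halves of zeros and ones.

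This is clear for $N=2$. For $N\ge4$, let the halves contain $\alpha$ and $\beta$ zeros. The odd positions form two sorted halves with $\lceil\alpha/2\rceil+\lceil\beta/2\rceil$ zeros in total. The even positions form two sorted halves with $z=\lfloor\alpha/2\rfloor+\lfloor\beta/2\rfloor$ zeros. By induction, the recursive merges sort both subsequences. The odd one has $z$, $z+1$ or $z+2$ zeros. In the first two cases the whole list is now sorted. In the third it consists of $2z+1$ zeros, a one, a zero, and then ones, so the comparator $(2z+2,2z+3)$ sorts it.

For general $N$, pad the input on the right with $+\infty$ up to the next power of two. Comparators that touch the padding never change anything, and can be deleted.
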